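# THE SMALLEST DUAL DECOMPOSITION OF A LOSS FUNCTION INTO LOWER DIMENSIONAL SEARCHES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Loss decomposition replaces a search over $K$ labels in dimension $D$ by $B$ searches in dimension $d$, one for each block of columns of the weight matrix. The searches are reconciled by messages on $m$ labels. This paper asks whether any other blocks could do better. The blocks may be arbitrary $K\times d$ matrices designed with full knowledge of the weights. For Gaussian weights with $\ln^4K\ll D\le K^{o(1)}$, the least size $B(m+1)$ of a decomposition that bounds the top score within a factor $\alpha$ is shown to be

$$K^{(1-\alpha^2d/D)_++o(1)}.$$

Plain column blocks attain this exponent. The same exponent governs approximate lifts of a Gaussian polytope over products of arbitrary $d$-dimensional convex cones.

## References Cited

[1] Kale, Holtmann-Rice, Kumar, Yan and Yu, U.S. Patent 10,510,021, 2019. See also Yen et al., "Loss Decomposition for Fast Learning in Large Output Spaces", ICML, 2018.

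[2] Fagin, "Combining Fuzzy Information from Multiple Systems", *J. Comput. Syst. Sci.*, 1999.

[3] Fagin, Lotem and Naor, "Optimal Aggregation Algorithms for Middleware", *J. Comput. Syst. Sci.*, 2003.

[4] Yannakakis, "Expressing Combinatorial Optimization Problems by Linear Programs", *J. Comput. Syst. Sci.*, 1991.

[5] Gouveia, Parrilo and Thomas, "Lifts of Convex Sets and Cone Factorizations", arXiv:1111.3164.

[6] Kwan, Sauermann and Zhao, "Extension Complexity of Low-Dimensional Polytopes", arXiv:2006.08836.

[7] Fawzi, "On Polyhedral Approximations of the Positive Semidefinite Cone", *Math. Oper. Res.*, 2021.

[8] Song and Parrilo, "On Approximations of the PSD Cone by a Polynomial Number of Smaller-sized PSD Cones", arXiv:2105.02080.

[9] Kothari and Lin, "Exponential Lower Bounds on Semidefinite Programming Relaxations for CSPs", arXiv:2612.02300.

[10] Saunderson, "Limitations on the Expressive Power of Convex Cones without Long Chains of Faces", arXiv:1902.06401.

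[11] Rothvoß, "Some 0/1 Polytopes Need Exponential Size Extended Formulations", *Math. Program.*, 2013.

[12] Nelson, "The Free Markoff Field", *J. Funct. Anal.*, 1973.

[13] Pisier, *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge, 1989.

## FIELD

This paper concerns losses with many output labels, and in particular how far dual decomposition can reduce the dimension of the searches that evaluate them.

## BACKGROUND

The expensive part of a margin loss is the largest of $K$ inner products, and search structures for this task deteriorate as the dimension grows. Kale et al. [1] cut the weight matrix into blocks of columns, search the blocks separately, and correct the result with messages on an active set of labels. Their cost per iteration contains the product of the number of blocks and the number of active labels.

That analysis does not bound the number of active labels, and it considers only column blocks. A designer could instead rotate the weights, use many overlapping subspaces, append a learned dictionary of messages, or give each label a new nonlinear embedding in every block. It is natural to ask what the best such design achieves.

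## SUMMARY

One aspect of this paper is a lower bound that covers all these designs at once. For Gaussian weights, exact evaluation with blocks of dimension $d$ requires size $K^{1-d/D-o(1)}$. Thus even removing one percent of the dimensions has a polynomial cost. Decompositions with a smaller exponent fail on almost every query.

Another aspect is a pair of matching constructions. The first uses column blocks and sparse messages. The second uses no messages, and attains the same exponent for every factor $\alpha>1$. Both work for all queries simultaneously.

## DETAILED DESCRIPTION

One line of earlier work treats the blocks as given. Fagin [2] showed that finding the best object from $B$ independent sorted lists takes on the order of $K^{1-1/B}$ accesses, and the threshold algorithm [3] refines his method. The first construction below is an adaptation of these ideas. However, Fagin's lower bound does not allow the lists to be redesigned after the data are seen.

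Another line studies lifts of convex sets through factorizations of slack matrices [4, 5], usually for a prescribed family of cones. For linear lifts, Kwan, Sauermann and Zhao [6] determined the complexity of random polytopes in fixed dimension. They also constructed polytopes with $K$ vertices, dimension $K^{o(1)}$ and complexity $K^{1-o(1)}$. Exponential bounds for semidefinite relaxations appear in [9].

The closest work in technique is that of Song and Parrilo [8], who extend Fawzi [7] and apply hypercontractivity to the factors. They show that approximating the $n\times n$ semidefinite cone requires $\exp(\Omega(\min\{\sqrt n,n/k\}))$ semidefinite blocks of order $k$. This bound becomes constant when the blocks have a constant fraction of the dimension, which is the setting of [1].

Arbitrary low dimensional cones were considered by Saunderson [10]. His obstruction uses neighborliness and Ramsey's theorem. It concerns exact lifts and does not give a polynomial rate.

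The lower bound here treats arbitrary blocks of proportional dimension, allows approximation and query-dependent messages, and has the sharp exponent. It borrows hypercontractivity of factors from [7, 8], maximum-volume bases and rounding from [11], and the isolation of a linear part by a noise semigroup from the theory of $K$-convexity [13]. The main obstacle is that one block has nearly as many free parameters as the weight matrix, so a union bound over blocks fails. The proof counts only a sample of the query side of a block. A sharp width inequality then controls functions that are nonnegative only up to the sampling error.

## 1. Problem Setup

Let $W\in\mathbb R^{K\times D}$ have rows $w_k$. A query $\phi$ has score vector $z=W\phi$ and top score $h(\phi)=\max_kz_k$.

A *decomposition* consists of matrices $U_1,\dots,U_B\in\mathbb R^{K\times d}$ and an integer $m\ge0$, all depending arbitrarily on $W$. Its *size* is $B(m+1)$, and its value is

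$$G(\phi)=\inf\Big\{\sum_{j=1}^B\max_k\,[U_jv_j+\lambda_j]_k\ :\ \sum_{j=1}^B(U_jv_j+\lambda_j)=W\phi\Big\}.\tag{1}$$

The infimum is over block queries $v_j\in\mathbb R^d$, active sets $\mathcal A\subseteq[K]$ with $|\mathcal A|\le m$, and messages $\lambda_j\in\mathbb R^K$ supported on $\mathcal A$. The function $G$ is positively homogeneous and satisfies $G\ge h$. The decomposition is *$\alpha$-accurate* if $G(\phi)\le\alpha h(\phi)$ for every $\phi$.

When $U_j$ and $v_j$ are the coordinate blocks of $W$ and $\phi$, the constraint reads $\sum_j\lambda_j=0$. Then (1) is the decomposed loss of [1, Theorem 1] for the maximum, with the messages restricted to $m$ labels.

Other losses reduce to this case. Suppose that $y$ is the correct label and

$$0\le L(z)-(\max_kz_k-z_y)\le c.$$

The multiclass margin loss satisfies this with $c=1$, and cross-entropy with $c=\ln K$. Applying the inequality in each block shows that the infimum of $\frac1B\sum_jL(B(U_jv_j+\lambda_j))-L(z)$ is within $c$ of $G(\phi)-h(\phi)$.

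Throughout, $W$ has independent $N(0,1)$ entries, $\ell=\ln K\to\infty$, and

$$D/\ell^4\to\infty,\qquad \ln D=o(\ell),\qquad d=\lfloor\delta D\rfloor\quad\text{for a fixed }\delta\in(0,1).\tag{2}$$

"With high probability" means with probability tending to one over $W$. Implied constants depend only on the fixed parameters. Write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$.

**Theorem 1.** *Fix $\alpha\ge1$. With high probability, the least size of an $\alpha$-accurate decomposition is $K^{(1-\alpha^2\delta)_++o(1)}$. If $\alpha>1$, the same holds under the restriction $m=0$.*

The proof is completed in Section 2.3.

### 1.1 Standard Estimates

If $X$ is a sum of independent $[0,1]$-valued variables, Markov's inequality for $e^{\pm X}$ gives

$$\Pr(X\ge2\mathbb EX+u)\le e^{-u},\qquad \Pr(\mathbb EX\ge2X+u)\le e^{-u/2}.\tag{3}$$

Fix a net of the unit sphere with mesh $1/\sqrt{2D}$ and $e^{O(D\ln D)}$ points.

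**Lemma 1.** *Fix at most $K+1$ sets $S\subseteq[K]$ in advance. With high probability:*

*(a) $\|w_k\|^2=(1+o(1))D$ for all $k$, $\|W^\top W/K-I\|=o(1)$, and $\|\sum_kw_k\|\le K^{2/3}$.*

*(b) $h(\phi)\ge(1-o(1))\sqrt{2\ell}$ for every unit $\phi$, and $h(\phi)\le(1+o(1))\sqrt{2\ell}$ for a $1-o(1)$ fraction of unit $\phi$.*

*(c) For each of the sets $S$, every unit $\phi$ and every $t\ge0$,*

$$\#\{k\in S:\langle w_k,\phi\rangle>t+2\}\le2|S|e^{-t^2/2}+D^2.$$

**Proof.** Part (a) follows from chi-square tails and the standard estimate $\sqrt K\pm O(\sqrt D)$ for the singular values of $W$. In particular, moving $\phi$ to the net changes each score by at most 1.

For a net point and fixed $\epsilon\in(0,1)$, the probability that $h<(1-\epsilon)\sqrt{2\ell}$ is at most $\exp(-K^{\epsilon})$ for large $K$. A union bound gives the first half of (b). The second half follows by summing the spherical cap bound $\Pr_\phi(\langle w_k,\phi\rangle>t)\le\exp(-Dt^2/(2\|w_k\|^2))$ over $k$.

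For (c), apply (3) with $u=D^2$ to the number of scores above $i$, for every set $S$, net point and integer $0\le i\le\sqrt{2D}$. A score above $t+2$ becomes a score above $\lceil t\rceil$ at the nearest net point. ∎

## 2. Optimal Loss Decompositions

### 2.1 Two Constructions

Let $J_1,\dots,J_B$, with $B\le D$, be sets of $d$ coordinates that cover each coordinate exactly $p$ times. Thus $Bd=pD$. The partition of [1] is an example when $d$ divides $D$, and the $D$ cyclic intervals of length $d$ are an example for every $d$. Let $U_j$ consist of the columns of $W$ in $J_j$.

**Algorithm 1** Threshold Messages

**input** A unit query $\phi$ and a parameter $\nu\in(0,1)$.

**output** A feasible point of (1).

1. Set $v_j=\phi_{J_j}/p$ and $t_j=(\sqrt{2\nu\ell}+2)\|v_j\|$.
2. Search the blocks to find $\mathcal A=\bigcup_j\{k:[U_jv_j]_k>t_j\}$.
3. For $k\in\mathcal A$, set $[\lambda_j]_k=t_j-[U_jv_j]_k+\frac1B(z_k-\sum_it_i)$. Set all other messages to zero.

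**Theorem 2 (Column Blocks).** *Fix $\nu\in(0,1)$. With high probability, these blocks form a decomposition of size $K^{1-\nu+o(1)}$ such that, for every unit $\phi$,*

$$G(\phi)\le\max\{h(\phi),\ (1+o(1))\sqrt{2\nu\ell/\delta}\}.$$

**Proof.** The block scores sum to $z$ and the messages sum to zero. Lemma 1(c) gives $|\mathcal A|\le B(2K^{1-\nu}+D^2)$. After step 3, the maximum in block $j$ is at most $t_j+\frac1B(h(\phi)-\sum_it_i)_+$. Hence $G(\phi)\le\max\{h(\phi),\sum_it_i\}$. Finally, Cauchy–Schwarz gives $\sum_j\|v_j\|\le\sqrt{B/p}=\sqrt{D/d}$. ∎

The active set can be eliminated by grouping the labels and giving each group its own blocks.

**Theorem 3 (No Messages).** *Fix $\nu\in(0,1)$, and put $\bar h(\phi)=\max\{h(\phi),\sqrt{2\nu\ell/\delta}\}$. With high probability, there is a decomposition with $m=0$ and $B=K^{1-\nu+o(1)}$ such that $G(\phi)\le\bar h(\phi)+o(\sqrt\ell)$ for every unit $\phi$.*

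**Proof.** Partition the labels into $\lceil K/N\rceil$ groups $S$ of size at most $N=\lceil K^\nu\rceil$, and condition on Lemma 1. The function $h_S(\phi)=\max_{k\in S}\langle w_k,\phi\rangle$ is $\sqrt{2D}$-Lipschitz. Let $P$ be a uniformly random orthogonal projection of rank $d-1$, and let $r=D/(d-1)$. The first step is to show, uniformly over groups and unit queries, that

$$\mathbb E_P\,h_S(rP\phi)\le\bar h(\phi)+o(\sqrt\ell).\tag{4}$$

Write $P\phi=t\phi+\sqrt{t(1-t)}\,\omega$. Here $t$ has mean $1/r$ and variance $O(1/D)$, and $\omega$ is an independent uniform unit vector in $\phi^\perp$. Generate $\omega$ by projecting a standard Gaussian $\xi$ onto $\phi^\perp$ and normalizing. Then

$$\mathbb E\big\|rP\phi-\phi-\sqrt{(r-1)/D}\,\xi\big\|=O(D^{-1/2}).$$

Up to $O(1)$, the left side of (4) is therefore $\mathbb E\max_{k\in S}(z_k+\zeta_k)$, where each $\zeta_k$ is a centered Gaussian of variance at most $s^2=r-1+o(1)$.

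Split $S$ into $S_0=\{k:z_k\le3\}$ and $S_i=\{k:i+2<z_k\le i+3\}$ for $i\ge1$. At most $D$ classes are nonempty, and Lemma 1(c) gives $|S_i|\le3D^2\exp((\ln N-i^2/2)_+)$. By a union bound, with probability at least $1-1/D$,

$$\zeta_k\le s\sqrt{(2\ln N-i^2)_+}+O(\sqrt{\ln D})\qquad\text{for all }i\text{ and }k\in S_i.$$

If $i^2\le2\ln N$, Cauchy–Schwarz gives $z_k+\zeta_k\le\sqrt{2(1+s^2)\ln N}+o(\sqrt\ell)$. Otherwise $z_k+\zeta_k\le h(\phi)+o(\sqrt\ell)$. The maximum has second moment $O(D)$, so the exceptional event contributes $O(1)$ to its mean. This proves (4).

Next draw $M=D^4$ independent projections $P_i$. For each group and net point, Hoeffding's inequality shows that $\frac1M\sum_ih_S(rP_i\phi)$ exceeds its mean by 1 with probability $e^{-\Omega(D^3)}$. Also, $Q=\frac rM\sum_iP_i$ satisfies $\mathbb E\|Q-I\|_F^2\le rD/M$. Fix projections for which none of these deviations occurs and $\|Q-I\|\le1/D$.

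For any unit $\phi$, put $\phi_i=\frac rMP_iQ^{-1}\phi$. Then $\sum_i\phi_i=\phi$, and Lipschitz continuity gives

$$\sum_ih_S(\phi_i)\le H:=\bar h(\phi)+o(\sqrt\ell)\qquad\text{for every }S.$$

Choose $t_{S,i}\ge h_S(\phi_i)$ with $\sum_it_{S,i}=H$ for each $S$.

Create a block for each pair $(S,i)$. Its row $k$ is $(P_iw_k,1)$ if $k\in S$ and zero otherwise, written in an orthonormal basis of the range of $P_i$. Query it with $(\phi_i,-t_{S,i})$, so that all its scores are nonpositive. Add one block with a column of ones, which gives every label the score $H$. The scores of label $k$ sum to $z_k-H+H$, and the block maxima sum to at most $H$. ∎

### 2.2 Analysis of a Single Block

In this section, $x$ and $g$ are standard Gaussian vectors, and function norms refer to Gaussian measure. Put

$$n=d+1,\qquad \mu(f)=-\mathbb E[xf(x)].$$

The quantity $\langle\mu(f),w_k\rangle$ measures how strongly $f$ decreases as the score of label $k$ increases. The aim is to show that the slacks of one block can have this property to a high degree for only a few labels.

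A *generating family* consists of measurable functions $f_1,\dots,f_n$ on $\mathbb R^D$ with $0\le f_i\le K^4$ and $\mathbb Ef_i\le1$. For $c\in[-1,1]^n$, write $f_c=\sum_ic_if_i$. Define

$$\mathcal F_b=\{f_c:\ \mathbb Ef_c\le1+K^{-b},\ \ \mathbb E(f_c)_-\le K^{-b}\},\qquad \sigma_b(g)=\sup_{f\in\mathcal F_b}\langle\mu(f),g\rangle.$$

Two published inequalities are used.

- **Hypercontractivity [12].** The operator $T_\rho f(g)=\mathbb E_xf(\rho g+\sqrt{1-\rho^2}\,x)$ multiplies the degree-$q$ Hermite component $f^{(q)}$ by $\rho^q$. For $0\le\rho\le1$, it satisfies $\|T_\rho f\|_2\le\|f\|_{1+\rho^2}$.
- **Gaussian concentration.** An $A$-Lipschitz function of $g$ exceeds its mean by $t$ with probability at most $e^{-t^2/(2A^2)}$.

**Lemma 2 (Width).** *Fix $0<a<b$. Uniformly over generating families, $\|\mu(f)\|=O(\sqrt\ell)$ for all $f\in\mathcal F_b$, and*

$$\mathbb E\,\sigma_b(g)\le(1+o(1))\sqrt{n/(2a\ell)}.$$

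**Proof.** Every $f\in\mathcal F_b$ has $\|f\|_1\le2$ and $\|f\|_\infty\le K^5$. Hence $\|f\|_{1+1/\ell}\le C_0:=2e^5$. Hypercontractivity gives

$$\sum_q\ell^{-q}\|f^{(q)}\|_2^2\le C_0^2.\tag{5}$$

Since $f^{(1)}(x)=-\langle\mu(f),x\rangle$, this proves the first claim.

Choose an $n$-dimensional subspace containing all the $\mu(f_i)$. Replace each $f_i$ by its conditional expectation given the projection of $x$ onto that subspace. This preserves the means, the vectors $\mu$ and the bounds on the $f_i$. It cannot increase $\mathbb E(f_c)_-$. It therefore suffices to treat functions on $\mathbb R^n$.

Set $\rho^2=2a\ell/n$, and write

$$T_\rho f(g)=\mathbb Ef-\rho\langle\mu(f),g\rangle+R_f(g).$$

Since $T_\rho f\ge-T_\rho(f_-)$,

$$\rho\,\sigma_b(g)\le1+K^{-b}+\sup_f|R_f(g)|+\sup_fT_\rho(f_-)(g).\tag{6}$$

It remains to show that both suprema have mean $o(1)$.

By (5), $\|R_f\|_2\le C_0\rho^2\ell$. The functions $R_f$ lie in a linear space of dimension at most $n$. If $(e_i)$ is an orthonormal basis of that space, then $|R_f(g)|\le\|R_f\|_2(\sum_ie_i(g)^2)^{1/2}$. Thus

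$$\mathbb E\sup_f|R_f|\le C_0\rho^2\ell\sqrt n=O(\ell^2/\sqrt n)=o(1).$$

For the second supremum, let $\Pi(\cdot,x)$ be the density of $N(\rho x,(1-\rho^2)I)$ relative to the standard Gaussian. This kernel is symmetric, and $T_\rho f(g)=\mathbb E_x[\Pi(g,x)f(x)]$. Choose a fixed $\epsilon>0$ with $(1+\epsilon)^2a<(a+b)/2$. Completing the square gives

$$\mathbb E_g\Pi(g,x)^{1+\epsilon}=\big[(1-\rho^2)^\epsilon(1+\epsilon\rho^2)\big]^{-n/2}\exp\Big(\frac{\epsilon(1+\epsilon)\rho^2\|x\|^2}{2(1+\epsilon\rho^2)}\Big)\le2K^{\epsilon(1+\epsilon)a\|x\|^2/n},\tag{7}$$

because the prefactor is $\exp(O(n\rho^4))=1+o(1)$.

Put $F=\sum_if_i$ and $\Gamma=K^{(a+b)/2}$. Splitting according to whether $\Pi\le\Gamma$, and using $f_-\le F$, gives

$$\sup_fT_\rho(f_-)(g)\le\Gamma K^{-b}+\Gamma^{-\epsilon}\,\mathbb E_x[F(x)\Pi(g,x)^{1+\epsilon}].$$

Average over $g$ and apply (7). The region $\|x\|^2\le(1+\epsilon)n$ contributes at most $2nK^{\epsilon(1+\epsilon)^2a}$ to the last expectation. Its complement contributes $K^{O(1)}e^{-\Omega(n)}=o(1)$, by Cauchy–Schwarz, chi-square tails and $F\le K^5$. Since $n=K^{o(1)}$, the choice of $\epsilon$ makes the whole bound $o(1)$. ∎

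The next lemma allows the generating family to be chosen after $W$.

**Lemma 3 (Uniformity).** *Fix $0<a<b<1$, and put $\tau=\sqrt{n/(2a\ell)}$. With high probability, for every generating family, fewer than $K^b$ labels satisfy $\sigma_b(w_k)>\tau$.*

**Proof.** Choose $a<a'<b'<b''<b$ and put $\theta=K^{-b''}$. Each family will be assigned a set $\mathcal C$ with a short description, without reference to $W$.

Let $F=1+\sum_if_i$ and $Z=\mathbb EF\in[1,n+1]$. The vector $y(x)=(f_i(x)/F(x))_i$ has nonnegative entries of sum at most 1. When $x$ is drawn with density $F/Z$ relative to Gaussian measure, the $[0,1]$-valued variable $\langle c,y(x)\rangle_-$ has mean

$$\psi(c)=\mathbb E(f_c)_-/Z.$$

Draw $q=\lceil n\ell^2/\theta\rceil$ such points, and let $\hat\psi(c)$ be the empirical mean. The cube $[-1,1]^n$ has a $\theta$-net in the sup norm with at most $(3/\theta)^n$ points. By (3), some sample satisfies both $\hat\psi\le2\psi+\theta$ and $\psi\le2\hat\psi+\theta$ throughout this net. Both functions are 1-Lipschitz in the sup norm.

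Round the entries of the sampled vectors $y$ down to multiples of $\theta/n$. The resulting empirical function $\tilde\psi$ satisfies

$$\tilde\psi\le2\psi+5\theta,\qquad\psi\le2\tilde\psi+6\theta\tag{8}$$

on the whole cube. Round $\mathbb Ef_i$ and the entries of $\mu(f_i)$ in the same way, obtaining $\tilde e_i$ and $\tilde\mu_i$. Define

$$\mathcal C=\Big\{\sum_ic_i\tilde\mu_i:\ c\in[-1,1]^n,\ \ \sum_ic_i\tilde e_i\le1+2\theta,\ \ \tilde\psi(c)\le7\theta\Big\}.$$

This set is specified by $n(q+D+1)$ numbers, each with $K^{O(1)}$ possible values. Hence only $\exp(K^{b''+o(1)})$ different sets $\mathcal C$ arise from all generating families.

By (8), every $c$ with $f_c\in\mathcal F_b$ satisfies the constraints defining $\mathcal C$. Conversely, those constraints imply $\mathbb Ef_c\le1+3\theta$ and $\mathbb E(f_c)_-\le20(n+1)\theta$, so $f_c\in\mathcal F_{b'}$. In both directions, rounding moves $\mu(f_c)$ by at most $\theta\sqrt D$.

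Let $\sigma_{\mathcal C}(g)=\sup_{u\in\mathcal C}\langle u,g\rangle$. By Lemma 2 with $(a',b')$, this function is $O(\sqrt\ell)$-Lipschitz and has mean at most $(\sqrt{a/a'}+o(1))\tau$. Gaussian concentration gives

$$\Pr(\sigma_{\mathcal C}(w_k)>\tau-1)\le\exp(-\Omega(n/\ell^2))\le K^{-2}.$$

The rows are independent, so the probability that this happens for at least $K^b$ labels is at most $\exp(-K^b)$. A union bound covers all the sets $\mathcal C$, since $b''<b$.

Finally, Lemma 1(a) gives $\sigma_b(w_k)\le\sigma_{\mathcal C}(w_k)+\theta\sqrt D\,\|w_k\|\le\sigma_{\mathcal C}(w_k)+1$. ∎

Messages remain to be handled. They allow a block's slacks to be negative, and arbitrarily large, on $m$ labels that vary with the query.

**Lemma 4 (Messages).** *Assume the conclusions of Lemmas 1(a) and 3. Let $v(x)\in\mathbb R^n$ and $\mathcal A(x)\subseteq[K]$ be measurable, with $|\mathcal A(x)|\le m$ and with $v(x)=0$ when $\|x\|^2>2D$. Suppose that each label $k$ in a set $S$ has a vector $u_k\in\mathbb R^n$ for which*

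$$p_k(x)=\langle u_k,v(x)\rangle\,\mathbf 1[k\notin\mathcal A(x)]$$

*satisfies $0\le p_k\le K^4$, $\mathbb Ep_k=1$ and $\langle\mu(p_k),w_k\rangle>\tau+1$. Then $|S|<12n(m+1)K^b$.*

**Proof.** Suppose that $N=|S|\ge12n(m+1)K^b$. Remove disjoint sets of labels $I_1,\dots,I_R$ from $S$ in turn, where $R=\lfloor N/(2n)\rfloor\ge N/(4n)$. At each step, take a basis of maximum volume for the span of the remaining vectors $u_k$.

At least $N/2$ labels survive. By Cramer's rule, for every survivor $k$ and every $t$,

$$u_k=\sum_{i\in I_t}c_iu_i\qquad\text{with }|c_i|\le1.$$

Let $\chi_t(x)=\mathbf 1[I_t\cap\mathcal A(x)=\emptyset]$. The functions $(\chi_tp_i)_{i\in I_t}$, padded with zeros, form a generating family. Put

$$f_{k,t}=\chi_t\langle u_k,v\rangle=\sum_{i\in I_t}c_i\chi_tp_i.$$

Considering the cases $k\notin\mathcal A(x)$ and $k\in\mathcal A(x)$ separately gives

$$|f_{k,t}-p_k|\le(1-\chi_t)p_k+\mathbf 1[k\in\mathcal A]\sum_{i\in I_t}p_i.$$

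For each $x$, the set $\mathcal A(x)$ meets at most $m$ of the bases and contains at most $m$ survivors. The average of $\|f_{k,t}-p_k\|_1$ over $t$ and survivors $k$ is therefore at most

$$m/R+2nm/N\le6nm/N\le K^{-b}/2.$$

Consequently, for some $t$, at least $N/4$ survivors have $\|f_{k,t}-p_k\|_1\le K^{-b}$. For each of them, $f_{k,t}$ belongs to the class $\mathcal F_b$ of the $t$-th family, and

$$\langle\mu(f_{k,t}),w_k\rangle>\tau+1-2DK^{-b}>\tau.$$

Since $N/4\ge K^b$, this contradicts Lemma 3. ∎

### 2.3 Error Analysis

**Theorem 4 (Lower Bound).** *Fix $\kappa\in(0,1)$ and $0<\beta<\sqrt{(1-\kappa)/\delta}$. With high probability, every decomposition of size at most $K^\kappa$ satisfies $G(\phi)\ge\beta\sqrt{2\ell}$ for all but a $1/K$ fraction of unit queries.*

**Proof.** Choose $\beta^2\delta<a<b<1-\kappa$, and condition on Lemmas 1 and 3. Suppose that some decomposition violates the conclusion. A Gaussian vector has independent length and direction, so the set

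$$E=\{x:\ G(x)<\beta\sqrt{2\ell}\,\|x\|,\ \ |\|x\|^2-D|\le D^{2/3}\}$$

has Gaussian measure $\gamma\ge1/(2K)$. Put $H=\beta\sqrt{2\ell(D+D^{2/3})}$.

For each $x\in E$, choose a feasible point of (1) and numbers $t_j(x)\ge\max_k[U_jv_j+\lambda_j]_k$ with $\sum_jt_j(x)=H$. These conditions are semialgebraic, so the choice can be made measurable. Write $z_k=\langle w_k,x\rangle$, and define the slacks

$$\Delta_{jk}(x)=\big(t_j(x)-[U_jv_j(x)]_k\big)\,\mathbf 1[x\in E,\ k\notin\mathcal A(x)].$$

They are nonnegative, and

$$\sum_j\Delta_{jk}(x)=(H-z_k)\,\mathbf 1[x\in E,\ k\notin\mathcal A(x)]\le2D.\tag{9}$$

The contradiction comes from two estimates of

$$\Sigma=\sum_{j,k}\mathbb E\big[\Delta_{jk}(x)\,(-z_k-\tau-1)\big].$$

First, for $x\in E$, Lemma 1(a) gives

$$\begin{aligned}\sum_{k=1}^K(H-z_k)(-z_k-\tau-1)&=\sum_kz_k^2-(H-\tau-1)\sum_kz_k-KH(\tau+1)\\&=\big(1-\beta\sqrt{\delta/a}+o(1)\big)KD.\end{aligned}$$

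Omitting the active labels changes this by $O(mD^2)=o(KD)$. Since $\beta^2\delta<a$, equation (9) gives

$$\Sigma\ge c_1\gamma KD\qquad\text{for a constant }c_1>0.\tag{10}$$

Second, let $\eta_{jk}=\mathbb E\Delta_{jk}$. On $E$, one has $|z_k|+\tau+1\le2D$. Thus the $(j,k)$ term of $\Sigma$ is at most $2D\eta_{jk}\le4D^2\gamma$. The terms with $\eta_{jk}<K^{-3}$ total at most $2D/K\le4D\gamma$.

For any other term, $p_{jk}=\Delta_{jk}/\eta_{jk}$ has mean 1 and takes values in $[0,K^4]$. The term equals

$$\eta_{jk}\big(\langle\mu(p_{jk}),w_k\rangle-\tau-1\big).$$

For fixed $j$, the functions $p_{jk}$ have the form required by Lemma 4, with $v=(t_j,v_j)\mathbf 1_E$. Hence fewer than $12n(m+1)K^b$ of these terms are positive in each block. Therefore

$$\Sigma\le4D\gamma+48nD^2\,B(m+1)K^b\,\gamma=o(\gamma KD),$$

because $\kappa+b<1$. This contradicts (10). ∎

**Proof of Theorem 1.** Take any fixed $0<\nu<\min\{1,\alpha^2\delta\}$. By Lemma 1(b), the decomposition of Theorem 2 is $\alpha$-accurate. So is that of Theorem 3 when $\alpha>1$. Both have size $K^{1-\nu+o(1)}$.

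Conversely, suppose that $0<\kappa<1-\alpha^2\delta$, and choose $\alpha<\beta<\sqrt{(1-\kappa)/\delta}$. By Theorem 4 and Lemma 1(b), every decomposition of size at most $K^\kappa$ has $G>\alpha h$ on a $1-o(1)$ fraction of unit queries. ∎

## 3. Practical Considerations

**Choice of Block Dimension.** The cost per iteration in [1] includes the term $DB|\mathcal A|$. Smaller blocks make the searches easier, but Theorem 1 shows what they cost in this term. Any $d=o(D)$ forces size $K^{1-o(1)}$ for every constant accuracy, as follows by padding the blocks with zero columns and letting $\delta\to0$.

**Scope.** The lower bound concerns the value of the decomposed objective, which certifies an upper bound on the top score. The size counts every stored block. The theorem does not bound the running time of unrelated search methods, or of heuristics that discard scores without a certificate. It is also asymptotic and assumes Gaussian weights. Trained weights may have structure that better blocks can exploit.

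**Remaining Questions.** The condition $D\gg\ell^4$ comes from the remainder in (6) and may be improvable. The two constructions attain the optimal product $B(m+1)$ when one of its factors is $K^{o(1)}$. Whether it can be attained with both factors polynomial in $K$ is not settled here.

## EXAMPLE EMBODIMENTS

The experiments of [1] use $d=D/8$ and $d=D/4$. Under (2), exact evaluation at these ratios has optimal size $K^{7/8+o(1)}$ and $K^{3/4+o(1)}$, respectively. At $d=D/8$, allowing a factor of two lowers the size to $K^{1/2+o(1)}$. No decomposition of size $K^{o(1)}$ achieves a fixed factor below $\sqrt8$.

The result also applies to general conic formulations. Let $\mathcal P=\operatorname{conv}\{w_1,\dots,w_K\}$. A *lift with $B$ blocks* is a representation

$$\mathcal Q=\pi\big((C_1\times\dots\times C_B)\cap A\big),$$

where $\pi$ is linear, $A$ is an affine subspace, and each $C_j\subseteq\mathbb R^d$ is an arbitrary convex cone.

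**Corollary 5.** *Fix $\alpha>1$. With high probability, the least number of blocks in a lift of any set $\mathcal Q$ with $\mathcal P\subseteq\mathcal Q\subseteq\alpha\mathcal P$ is $K^{(1-\alpha^2\delta)_++o(1)}$.*

**Proof.** This is the factorization argument of [4, 5]. Given a lift, choose a preimage $(u_{jk})_j$ of each $w_k$. Shrink $C_j$ to the polyhedral cone generated by the $u_{jk}$, which preserves both inclusions.

For any $\phi$, let $H\le\alpha h(\phi)$ be its maximum over the resulting set. Linear programming duality gives vectors $y_j$ in the dual cones with

$$H-\langle w_k,\phi\rangle=\sum_j\langle u_{jk},y_j\rangle.$$

Use blocks with rows $u_{jk}$ and queries $-y_j$, together with one constant block of score $H$. This is an $\alpha$-accurate decomposition of size $B+1$, so Theorem 1 gives the lower bound.

Conversely, take an $\alpha$-accurate decomposition with $m=0$, with $\delta$ replaced by any fixed $\delta'<\delta$. Let $\mathcal P_j$ be the convex hull of the rows of $U_j$, and put

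$$\mathcal Q=\{W^\top p:\ p\in\mathbb R^K,\ \ U_j^\top p\in\mathcal P_j\text{ for all }j\}.$$

This set contains $\mathcal P$. By (1), its support function is at most $G\le\alpha h$, so $\mathcal Q\subseteq\alpha\mathcal P$.

Since $G$ is finite, the columns of $W$ lie in the span of the columns of the $U_j$. Hence $W^\top p$ is a linear function of $(U_j^\top p)_j$, and $\mathcal Q$ is a linear image of a slice of $\prod_j\mathcal P_j$. Each $\mathcal P_j$ is a slice of a cone of one higher dimension. Letting $\delta'\to\delta$ gives the upper bound. ∎

**What is proved is,** with high probability for Gaussian weights under (2):

1. The smallest $\alpha$-accurate decomposition into $d$-dimensional searches has size $K^{(1-\alpha^2d/D)_++o(1)}$.
2. Column blocks attain the exponent of claim 1, including for exact evaluation of every query.
3. Every decomposition with a smaller exponent fails on almost all queries, however its blocks are designed.
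4. For $\alpha>1$, the same exponent holds without messages, and for approximate lifts over arbitrary $d$-dimensional convex cones.
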